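\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\hP}{\widehat{\bP}}
\newcommand{\var}{\mathrm{var}}

\title{Solving Discounted Stochastic Games\\ with Two Sweeps of Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

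\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Sidford, Wang, Yang and Ye:
with a generative model, an $\epsilon$-optimal strategy of a discounted
turn-based zero-sum stochastic game can be found from
$\widetilde O((1-\gamma)^{-3}\epsilon^{-2})$ samples per state-action pair, in
time linear in the number of samples and space linear in the number of pairs. Our
algorithm runs value iteration with sampled increments, re-estimates its
$Q$-function once, runs the same iteration again, and plays greedily. The
analysis consists of one quadratic inequality and three applications of textbook
concentration bounds. It treats both players at once, and the only logarithmic
factor it incurs is a single $\log(|\cS||\cA|/\delta)$.
\end{abstract}

\section{Introduction}

In this paper we revisit the problem of learning to play a discounted two-player
turn-based zero-sum stochastic game \citep{shapley}, or \emph{stochastic game}
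for short, from sampled transitions. A Markov decision process (MDP) is the case
in which one player owns every state. \citet{swyy} proved that, up to logarithmic
factors, the second player costs nothing in samples, time or space.

Two kinds of argument are known to give the optimal sample bound for games. The
first, used by \citet{swyy}, forces value iteration to be monotone. It shifts
each estimate by an empirical confidence width, halves the error over
logarithmically many phases, and follows the error along an auxiliary
time-dependent strategy, for which a law of total variance is then proved. The
second solves an empirical game \citep{zhang,cui,yan}. It needs a leave-one-out
construction to decouple the solution from the data, and it stores the empirical
transitions, so it does not give the space bound. This raises a question:

\medskip
\emph{Can the optimal sample, time and space bounds be proved with neither
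monotone iterates nor a decoupling argument?}
\medskip

We show that they can. We never compare the iterates with the optimal value.
Instead we show that the last $Q$-function satisfies the Bellman equation up to
an error governed by its own variance, and that this property alone makes greedy
play nearly optimal for both players. The whole proof is in
Section~\ref{sec:proof}.

\subsection{The Model}

A stochastic game has a finite state set $\cS$, partitioned into $\cS_{\min}$ and
$\cS_{\max}$, a finite action set $\cA$, known rewards
$\br\in[0,1]^{\cS\times\cA}$, unknown transition laws $\bP(\cdot\mid s,a)$, and a
discount factor $\gamma\in(0,1)$. A \emph{strategy} is a map $\sigma:\cS\to\cA$.
We write $\sigma=(\pi_{\min},\pi_{\max})$ for its restrictions to the two parts.
Its \emph{value} is
\[
\bv^\sigma(s):=\EE\Big[\sum_{t\ge0}\gamma^t\br(s^t,\sigma(s^t))\Big],
\qquad s^0=s,\quad s^{t+1}\sim\bP(\cdot\mid s^t,\sigma(s^t)).
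\]
The strategy is \emph{$\epsilon$-optimal} if neither player gains more than
$\epsilon$ by deviating, from any state:
\[
\bv^{(\pi_{\min},\pi'_{\max})}-\epsilon\one\le\bv^\sigma\le
\bv^{(\pi'_{\min},\pi_{\max})}+\epsilon\one
\qquad\text{for all }\pi'_{\min},\pi'_{\max}.
\]
A \emph{generative model} answers a query $(s,a)$ with an independent draw from
$\bP(\cdot\mid s,a)$. As in \citet{swyy}, queries and arithmetic operations take
unit time, and space counts stored numbers.

\subsection{Our Results}

\begin{theorem}[Main Theorem]\label{thm:main}
For all $\epsilon,\delta\in(0,1)$, an $\epsilon$-optimal strategy of a stochastic
game can be computed with probability at least $1-\delta$ from
\[
Z=O\big(|\cS||\cA|\,(1-\gamma)^{-3}\epsilon^{-2}\log(2|\cS||\cA|/\delta)\big)
\]
queries to a generative model, in time $O(Z)$ and space $O(|\cS||\cA|)$.
\end{theorem}

This is Theorem~1.1 of \citet{swyy}, with its polylogarithmic factor reduced to
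one logarithm. Our queries are fixed in advance. Among algorithms with this
property, $Z$ is optimal up to a constant even for MDPs, provided $|\cS|\ge2$,
$|\cA|\ge3$, $\gamma\ge1/2$, $\epsilon\le1/27$ and $\delta\le1/4$ \citep{zurek}.

\subsection{Notations and Preliminaries}

\paragraph{Notation:}
Put $\beta:=(1-\gamma)^{-1}$ and $\|\cdot\|:=\|\cdot\|_\infty$. Inequalities,
absolute values, squares and square roots of vectors are taken coordinate by
coordinate. For $\bv\in\RR^\cS$, the vectors $\bP\bv$ and $\var(\bv)$ list, for
each $(s,a)$, the mean and the variance of $\bv(s')$ when
$s'\sim\bP(\cdot\mid s,a)$. The vector $\hP_m\bv$ lists the average of $\bv(s')$
over $m$ \emph{fresh} draws. Clearly $\|\hP_m\bv\|\le\|\bv\|$ for every outcome.
The triangle inequality for standard deviations gives
\begin{equation}\label{eq:sd}
\sqrt{\var(\bu)}\le\sqrt{\var(\bv)}+\|\bu-\bv\|\one .
\end{equation}

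\paragraph{Greedy Values and Strategies:}
For $\bQ\in\RR^{\cS\times\cA}$, let $V[\bQ](s)$ be $\min_a\bQ(s,a)$ on
$\cS_{\min}$ and $\max_a\bQ(s,a)$ on $\cS_{\max}$. Then
$\|V[\bQ]-V[\bQ']\|\le\|\bQ-\bQ'\|$. A strategy $\sigma$ is \emph{greedy} for
$\bQ$ if $\bQ(s,\sigma(s))=V[\bQ](s)$ for all $s$.

\paragraph{Bellman Operator:}
The map $\cT_\sigma[\bw](s):=(\br+\gamma\bP\bw)(s,\sigma(s))$ preserves order,
and its iterates converge to $\bv^\sigma$ from any starting point. Hence
\begin{equation}\label{eq:compare}
\cT_\sigma[\bw]\ge\bw\ \Rightarrow\ \bv^\sigma\ge\bw,
\qquad
\cT_\sigma[\bw]\le\bw\ \Rightarrow\ \bv^\sigma\le\bw .
\end{equation}

\paragraph{Concentration:}
We use two standard bounds \citep{hoeffding,azuma,blm}. For any $L>0$, each holds
with probability at least $1-2e^{-L}$.
\begin{enumerate}
\item \emph{Azuma--Hoeffding.} If $X_1,\dots,X_N$ are adapted to a filtration
$(\mathcal F_i)$ and $|X_i|\le c_i$ for constants $c_i$, then
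$\big|\sum_i(X_i-\EE[X_i\mid\mathcal F_{i-1}])\big|\le(2L\sum_ic_i^2)^{1/2}$.
\item \emph{Bernstein.} If $X_1,\dots,X_n$ are independent copies of $X$ and
$|X|\le b$, then
$\big|\frac1n\sum_iX_i-\EE X\big|\le\sqrt{2L\,\var(X)/n}+2Lb/n$.
\end{enumerate}

\subsection{Previous Work}

The rate $\beta^3\epsilon^{-2}$ for MDPs is due to \citet{azar}, who combined
Bernstein's inequality with a law of total variance. \citet{swwy} brought
variance reduction and monotone iterates to value iteration, \citet{swwyy} used
them to reach the optimal rate for policies, and \citet{swyy} carried that method
to games. Our one large batch at a reference value is the variance reduction step
of these papers.

Model-based results for games include those of \citet{zhang} and \citet{cui}, who
build on the absorbing-state technique of \citet{agarwal}, and the pessimistic
method of \citet{yan}. For MDPs, \citet{zurek} obtain the single logarithm of
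Theorem~\ref{thm:main} by a refined leave-one-out analysis of the empirical
model. Low-memory methods for MDPs were improved by \citet{jin} and \citet{chen},
who keep one-sided estimates, monotone iterates and halving phases. The papers
named in this paragraph also give optimal rates for ranges of $\epsilon>1$, which
neither \citet{swyy} nor we address.

Both parts of our proof have close antecedents. Sampling the difference of
consecutive iterates is the SARAH estimator \citep{sarah}, applied to value
iteration by \citet{jin}. The procedure closest to our subroutine is that of
\citet{lee}. Within a Halpern iteration for MDPs, they sample such differences in
batches fitted to their size, bound the error by an Azuma--Hoeffding argument,
and return a greedy policy. Lemma~\ref{lem:sweep} is an argument of this kind for
plain value iteration.

The expansion of a squared value in Lemma~\ref{lem:greedy} is the algebra that
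underlies total variance bounds such as that of \citet{azar}. Bernstein-type
conditions stated with the variance of the computed value appear in
\citet{agarwal} and \citet{zurek}. \citet{chen} certify an MDP policy with a
supersolution built from a quadratic in an optimistic iterate. What we add is a
two-sided one-step inequality that needs no optimism and ignores who owns a
state, and the observation that one restart is enough to meet its hypothesis.

\section{Technique Overview}

We measure a pair $(\bv,\bQ)$ by its \emph{Bellman error}
\[
\bxi(\bv,\bQ):=\bQ-\br-\gamma\bP\bv .
\]
Fix a budget of about $\beta^3\epsilon^{-2}$ samples per state-action pair. With
it we can estimate the mean of a quantity of size $\beta$ to within
$\theta\approx\epsilon/\sqrt\beta$. An arbitrary Bellman error may be amplified
by a factor $\beta$ in the value, so an error of $\theta$ is too large, while an
error of $\theta^2\le\epsilon/\beta$ is acceptable.

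\paragraph{Sampling the Increments:}
Value iteration adds $\gamma\bP\bD$ to $\bQ$ whenever the value changes by $\bD$.
If we add a sample average instead, the increments still shrink by a factor
$\gamma$ per step, whatever samples are drawn. We call one such run a
\emph{sweep}. Its total noise is $O(\theta)$ times its first increment.

\paragraph{Restarting Once:}
The first sweep starts with an increment of size at most $1$ and ends with error
$O(\theta)$. We then re-estimate $\bQ$ directly and sweep again. Now the first
increment is $O(\theta)$, so the new noise is $O(\theta^2)$. The only other error
left is that of the direct estimate, which Bernstein's inequality bounds in terms
of a variance.

\paragraph{Absorbing the Variance:}
Replacing $\bv$ by $\bv\pm\lambda\bv^2$ creates a term of about
$\pm\lambda\,\var(\bv)$ in the Bellman equation, and this term absorbs the
remaining error. For small $\lambda$ both maps $x\mapsto x\pm\lambda x^2$ are
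increasing on the range of $\bv$, so they respect minima and maxima alike. This
is why the second player requires no extra work.

\section{Sample Complexity of Stochastic Games}

We now specify the algorithm. Its parameters are
\[
L:=\ln(6|\cS||\cA|/\delta),\qquad
n:=\lceil 392\,\beta^3\epsilon^{-2}L\rceil,\qquad
m_t:=\lceil n\gamma^t/\beta\rceil .
\]

\begin{algorithm}[htb]
\caption{$\textsc{Sweep}(\bv_0,\bQ_0)$: value iteration with sampled increments.}
\label{alg:sweep}
\begin{algorithmic}[1]
\For{$t=1$ to $n$}
\State $\bv_t\gets V[\bQ_{t-1}]$
\State $\bQ_t\gets\bQ_{t-1}+\gamma\hP_{m_t}(\bv_t-\bv_{t-1})$
\EndFor
\State \textbf{return} $(V[\bQ_n],\bQ_n)$
\end{algorithmic}
\end{algorithm}

\paragraph{The Full Algorithm.}
Compute, in this order,
\begin{equation}\label{eq:alg}
\boxed{\;
(\bu,\bQ')\gets\textsc{Sweep}(\zero,\br),\qquad
\bQ''\gets\br+\gamma\hP_n\bu,\qquad
(\bv,\bQ)\gets\textsc{Sweep}(\bu,\bQ''),\;}
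\end{equation}
and output any strategy that is greedy for $\bQ$.

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]\label{thm:restate}
For $\epsilon,\delta\in(0,1)$, the output of \eqref{eq:alg} is $\epsilon$-optimal
with probability at least $1-\delta$. The algorithm always uses at most
$5n|\cS||\cA|$ samples, $O(n|\cS||\cA|)$ time and $O(|\cS||\cA|)$ space.
\end{theorem}

\section{Proof of Main Results}\label{sec:proof}

We first define accurate pairs and show that they yield good strategies. We then
show that \eqref{eq:alg} computes one.

\subsection{Accurate Pair Implies Good Strategy}

\begin{definition}[Accurate Pair]
A pair $(\bv,\bQ)$ is \emph{$\lambda$-accurate} if $\bv=V[\bQ]$,
$\|\bv\|\le2\beta$, and
\[
2\,|\bxi(\bv,\bQ)|\le\lambda\big(\var(\gamma\bv)+3\beta\one\big).
\]
\end{definition}

\begin{lemma}\label{lem:greedy}
If $(\bv,\bQ)$ is $\lambda$-accurate and $0<\lambda\le1/(4\beta)$, then every
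strategy $\sigma=(\pi_{\min},\pi_{\max})$ that is greedy for $\bQ$ is
$14\lambda\beta^2$-optimal.
\end{lemma}

\begin{proof}
Fix a sign $\tau\in\{+1,-1\}$ and put
\[
\bw:=\bv+\tau\lambda(\bv^2-7\beta^2\one),\qquad
\kappa(s):=1+2\tau\lambda\bv(s)\in[0,2].
\]
We claim that for every $(s,a)$,
\begin{equation}\label{eq:key}
\tau\big[(\br+\gamma\bP\bw)(s,a)-\bw(s)\big]\ \ge\
\kappa(s)\,\tau\big[\bQ(s,a)-\bv(s)\big].
\end{equation}
Write $x=\bv(s)$, $r=\br(s,a)$, $Y=\gamma\bv(s')$ with
$s'\sim\bP(\cdot\mid s,a)$, and $d=r+\EE Y-x$. Since $\gamma\ge\gamma^2$ and
$xr\le2\beta$,
\[
\gamma\big(\bP(\bv^2)\big)(s,a)\ge\EE[Y^2]=\var(Y)+(x+d-r)^2
\ge\var(Y)+x^2+2xd-4\beta .
\]
As $(1-\gamma)\beta^2=\beta$, the left side of \eqref{eq:key} equals
\[
\tau d+\lambda\Big[\gamma\big(\bP(\bv^2)\big)(s,a)-x^2+7\beta\Big]
\ \ge\ \kappa(s)\,\tau d+\lambda\big[\var(Y)+3\beta\big].
\]
Here $d=\bQ(s,a)-\bv(s)-\xi$, where $\xi$ is the $(s,a)$ entry of
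$\bxi(\bv,\bQ)$. Accuracy gives $\kappa(s)|\xi|\le\lambda[\var(Y)+3\beta]$, and
\eqref{eq:key} follows.

Take $\tau=+1$ and $\sigma'=(\pi'_{\min},\pi_{\max})$ with $\pi'_{\min}$
arbitrary. Then $\bQ(s,\sigma'(s))\ge\bv(s)$ at every state: equality holds on
$\cS_{\max}$, and on $\cS_{\min}$ the right side is the minimum over actions. So
\eqref{eq:key} gives $\cT_{\sigma'}[\bw]\ge\bw$. In the same way, $\tau=-1$ and
$\sigma'=(\pi_{\min},\pi'_{\max})$ give $\cT_{\sigma'}[\bw]\le\bw$. By
\eqref{eq:compare} and $\bv^2\ge\zero$,
\[
\bv^{(\pi'_{\min},\pi_{\max})}\ge\bv-7\lambda\beta^2\one
\qquad\text{and}\qquad
\bv^{(\pi_{\min},\pi'_{\max})}\le\bv+7\lambda\beta^2\one .
\]
Both bounds apply to $\sigma$ itself, so no deviation gains more than
$14\lambda\beta^2$.
\end{proof}

\subsection{Algorithm that Computes an Accurate Pair}

Put $\theta:=\epsilon/(14\sqrt\beta)$. Our parameters satisfy
\[
\sqrt{2L/n}\le\theta/\beta\qquad\text{and}\qquad 2|\cS||\cA|e^{-L}=\delta/3 .
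\]

\begin{lemma}\label{lem:sweep}
Fix $(\bv_0,\bQ_0)$, put $\rho:=\|V[\bQ_0]-\bv_0\|$, and let $(\bv,\bQ)$ be the
output of Algorithm~\ref{alg:sweep}. Then $\|\bv-\bv_0\|\le\beta\rho$ always, and
with probability at least $1-\delta/3$,
\[
\|\bxi(\bv,\bQ)-\bxi(\bv_0,\bQ_0)\|\le2\theta\rho .
\]
\end{lemma}

\begin{proof}
Let $\bv_{n+1}:=\bv$ and $\bD_t:=\bv_t-\bv_{t-1}$. For every outcome,
$\|\bD_{t+1}\|\le\|\bQ_t-\bQ_{t-1}\|\le\gamma\|\bD_t\|$. Hence
$\|\bD_t\|\le\gamma^{t-1}\rho$, and summing proves the first claim. Telescoping
gives
\[
\bxi(\bv,\bQ)-\bxi(\bv_0,\bQ_0)
=\sum_{t=1}^n\gamma\big(\hP_{m_t}\bD_t-\bP\bD_t\big)-\gamma\bP\bD_{n+1}.
\]
The last term has norm at most $\gamma^n\rho\le\beta\rho/n\le\theta\rho$, because
$n\gamma^n\le\sum_{t=1}^n\gamma^t\le\beta$.

For the sum, fix $(s,a)$. Each of the $m_t$ samples $s'$ drawn there in iteration
$t$ contributes $X=\gamma\bD_t(s')/m_t$ minus its conditional mean, since $\bD_t$
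is determined by earlier iterations. We have $|X|\le\gamma^t\rho/m_t$, and the
squares of these bounds add up to
\[
\sum_{t=1}^n\frac{\gamma^{2t}\rho^2}{m_t}
\le\frac{\beta\rho^2}{n}\sum_{t=1}^n\gamma^t\le\frac{\beta^2\rho^2}{n}.
\]
By Azuma--Hoeffding and a union bound over $(s,a)$, the sum has norm at most
$\beta\rho\sqrt{2L/n}\le\theta\rho$ with probability at least $1-\delta/3$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:restate}]
The three steps of \eqref{eq:alg} use fresh samples. Conditionally on the earlier
steps, the bound we invoke for each one fails with probability at most
$\delta/3$. So all three hold with probability at least $1-\delta$.

\emph{First sweep.} We have $\bxi(\zero,\br)=\zero$ and $\|V[\br]\|\le1$.
Lemma~\ref{lem:sweep} gives $\|\bu\|\le\beta$ and $\|\bxi(\bu,\bQ')\|\le2\theta$.

\emph{Re-estimation.} Since $\bxi(\bu,\bQ'')=\hP_n(\gamma\bu)-\bP(\gamma\bu)$,
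Bernstein's inequality with $b=\beta$ and a union bound over $(s,a)$ give
\begin{equation}\label{eq:bern}
|\bxi(\bu,\bQ'')|\le\frac\theta\beta\sqrt{\var(\gamma\bu)}+\theta^2\one
\le2\theta\one .
\end{equation}

\emph{Second sweep.} As $\bu=V[\bQ']$, its first increment has norm
\[
\|V[\bQ'']-\bu\|\le\|\bQ''-\bQ'\|=\|\bxi(\bu,\bQ'')-\bxi(\bu,\bQ')\|\le4\theta .
\]
By Lemma~\ref{lem:sweep}, $\|\bv-\bu\|\le4\beta\theta\le\beta$, so
$\|\bv\|\le2\beta$. By the same lemma, the Bellman error changes by at most
$8\theta^2$. With \eqref{eq:bern} and \eqref{eq:sd} this yields
\[
|\bxi(\bv,\bQ)|\le\frac\theta\beta\sqrt{\var(\gamma\bu)}+9\theta^2\one
\le\frac\theta\beta\sqrt{\var(\gamma\bv)}+13\theta^2\one .
\]
Let $\lambda:=\epsilon/(14\beta^2)$. Then $\theta/\beta=\lambda\sqrt\beta$ and
$13\theta^2=\frac{13}{14}\epsilon\lambda\beta\le\lambda\beta$. By the AM--GM
inequality,
\[
2\,|\bxi(\bv,\bQ)|\le\lambda\Big(2\sqrt{\beta\,\var(\gamma\bv)}+2\beta\one\Big)
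\le\lambda\big(\var(\gamma\bv)+3\beta\one\big).
\]
Thus $(\bv,\bQ)$ is $\lambda$-accurate, and by Lemma~\ref{lem:greedy} the output
is $\epsilon$-optimal.

\emph{Resources.} A sweep draws $\sum_tm_t\le n+(n/\beta)\sum_t\gamma^t\le2n$
samples per state-action pair, so the algorithm draws at most $5n$ per pair.
Iteration $t$ takes time $O(m_t|\cS||\cA|)$, and the re-estimation takes time
$O(n|\cS||\cA|)$. Each sample is added to a running sum and discarded, so only a
constant number of vectors of length at most $|\cS||\cA|$ are stored.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{agarwal}
A.~Agarwal, S.~Kakade and L.~F. Yang. Model-based reinforcement learning with a
generative model is minimax optimal. \emph{COLT}, 2020.

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample
complexity of reinforcement learning with a generative model. \emph{Machine
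Learning} 91, 2013.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku
Math. J.} 19, 1967.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.

\bibitem[Chen et~al.(2026)]{chen}
Z.~Chen, C.~Lu and Z.~Zhang. Optimal model-free sample complexity for
time-homogeneous MDPs. arXiv:2612.20059, 2026.

\bibitem[Cui and Yang(2020)]{cui}
Q.~Cui and L.~F. Yang. Minimax sample complexity for turn-based stochastic game.
arXiv:2011.14267, 2020.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[Jin et~al.(2024)]{jin}
Y.~Jin, I.~Karmarkar, A.~Sidford and J.~Wang. Truncated variance reduced value
iteration. arXiv:2405.12952, 2024.

\bibitem[Lee et~al.(2025)]{lee}
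J.~Lee, M.~Bravo and R.~Cominetti. Near-optimal sample complexity for MDPs via
anchoring. arXiv:2502.04477, 2025.

\bibitem[Nguyen et~al.(2017)]{sarah}
L.~M. Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}. SARAH: A novel method for
machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.

\bibitem[Sidford et~al.(2018a)]{swwyy}
A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang and Y.~Ye. Near-optimal time and sample
complexities for solving Markov decision processes with a generative model.
\emph{NeurIPS}, 2018. arXiv:1806.01492.

\bibitem[Sidford et~al.(2018b)]{swwy}
A.~Sidford, M.~Wang, X.~Wu and Y.~Ye. Variance reduced value iteration and faster
algorithms for solving Markov decision processes. \emph{SODA}, 2018.
arXiv:1710.09988.

\bibitem[Sidford et~al.(2020)]{swyy}
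A.~Sidford, M.~Wang, L.~F. Yang and Y.~Ye. Solving discounted stochastic
two-player games with near-optimal time and sample complexity. \emph{AISTATS},
2020. arXiv:1908.11071.

\bibitem[Yan et~al.(2022)]{yan}
Y.~Yan, G.~Li, Y.~Chen and J.~Fan. Model-based reinforcement learning for offline
zero-sum Markov games. arXiv:2206.04044, 2022.

\bibitem[Zhang et~al.(2020)]{zhang}
K.~Zhang, S.~M. Kakade, T.~Ba\c{s}ar and L.~F. Yang. Model-based multi-agent RL
in zero-sum Markov games with near-optimal sample complexity. arXiv:2007.07461,
2020.

\bibitem[Zurek and Chen(2026)]{zurek}
M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample
complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}
\end{document}
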